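\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\CGH}{\mathcal{C}_{\G,\Hyp}}
\newcommand{\bx}{\mathbf{x}}

\title{Group-realizable multi-group learning by counting mistakes
on a few test points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the error bound of Ardeshir, Deng,
Hsu, and Liu for empirical risk minimization over group-realizable concepts.
The usual symmetrization argument is replaced by two elementary estimates of
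one probability: that some hypothesis makes no mistake on a group's training
points and yet errs on every one of a few test points. No concentration
inequality is used, and the leading constant improves from $4$ to $e$.
\end{abstract}

\section{Introduction}

\emph{Multi-group learning} \citep{RY21} asks for one classifier that is
accurate on every member of a family $\G$ of possibly overlapping groups. The
problem is \emph{group-realizable} when each group is labeled perfectly by some
hypothesis from a class $\Hyp$, where the hypothesis may change from group to
group. \citet{ADHL26} proved that empirical risk minimization (ERM) over all
labelings of this kind succeeds. Whichever such labeling is fitted to $n$
examples, its mistakes within any one group have probability mass
$O((\log n)/n)$, provided that $\G$ and $\Hyp$ have finite VC dimension.

Their proof counts the patterns of mistakes that can occur inside a group and
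then quotes the relative deviation inequality of Vapnik and Chervonenkis. The
count is easy, and all of the probabilistic work lies in the quoted inequality.

In this note, we keep the count and replace the inequality with a one-paragraph
argument. Suppose a set of mistakes has mass above $\epsilon$ but contains no
training point. With probability at least $\epsilon^k$, it contains \emph{all}
of $k$ fresh test points, and so it singles out exactly the test points from
among the $n+k$ points. By symmetry, each of the $\binom{n+k}{k}$ subsets of
size $k$ is equally likely to be singled out. If at most $M$ subsets can be
singled out at once, then
\[
  \Pr[\text{failure}]\cdot\epsilon^k \;\le\; M\Big/\binom{n+k}{k}.
\]
Taking $k=\lceil\log(M/\delta)\rceil$ and $\epsilon=ek/n$ gives the theorem.

\subsection*{Relation to prior works}

The standard proof of the relative deviation inequality \citep{AS93} uses a
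ghost sample, a lower bound on the probability that a binomial variable exceeds
its mean, random signs, and Hoeffding's inequality. Since only consistent
concepts matter here, the simplest earlier route we know is to use instead the
double-sampling proof of the $\epsilon$-net theorem \citep{HW87,BEHW89}. That
proof has three steps.
\begin{enumerate}
\item A binomial tail estimate, valid when $\epsilon n$ is large enough, shows
  that a set of mass above $\epsilon$ receives at least $\epsilon n/2$ of $n$
  ghost points with probability at least $1/2$.
\item The $2n$ points are fixed and then shuffled at random. A second estimate
  shows that a pattern with at least $\epsilon n/2$ mistakes avoids the
  training half with probability at most $2^{-\epsilon n/2}$.
\item The resulting bound is summed over the patterns.
\end{enumerate}
Our proof needs neither estimate. In the first step we ask for an event whose
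probability is simply a $k$-th power. That event determines the pattern
completely, so no shuffling calculation remains, and linearity of expectation
finishes the argument.

The use of extra points and exchangeability is due to \citet{VC71}. Ghost
samples of size other than $n$ have been used to improve constants
\citep{KPW92,SAB93,LLM21}, in proofs that retain the three steps above. With one
test point, our symmetry step is the leave-one-out argument, as in
\citet{HLW94}. Expressing the $k$-th power of an error probability through $k$
test points is also a known device. \citet{CG08} combine a version of it with
exchangeability to study random convex programs. \citet{RZ26} use it to analyze
the majority of three consistent classifiers, taking the $\epsilon$-net theorem
as an input. Our contribution is the observation that this device proves the
required $\epsilon$-net bound outright; we do not know of an earlier proof
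along these lines.

Later work on multi-group learning studies other algorithms. In particular,
\citet{BDH26} obtain sharper rates with a one-inclusion graph strategy. Their
guarantee concerns that strategy, whereas the theorem below covers every
consistent concept.

\section{Setting}

Let $\G\subseteq 2^{\X}$ be a non-empty family of groups on a domain $\X$, and
let $\Hyp\subseteq\{-1,1\}^{\X}$ be a hypothesis class. Write $d_{\G}$ for the
VC dimension of $\G$, write $d_{g,\Hyp}$ for that of the restriction of $\Hyp$
to $g$, and put $d_{\G,\Hyp}:=\sup_{g\in\G}d_{g,\Hyp}$. Logarithms are natural,
$[m]:=\{1,\dots,m\}$, and
$\binom{m}{\le d}:=\sum_{0\le j\le d}\binom{m}{j}$.

\begin{definition}[\citealp{ADHL26}]
A function $c\colon\X\to\{-1,1\}$ is a \emph{group-realizable concept} if on
each $g\in\G$ it coincides with some member of $\Hyp$. These functions form the
class $\CGH$.
\end{definition}

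The \emph{pattern} of a set $A\subseteq\X$ on points $x_1,\dots,x_m$ is the
index set $\{i\in[m]:x_i\in A\}$. The points need not be distinct. The
\emph{shattering coefficient} $\Sh(\A,m)$ of a family $\A\subseteq 2^{\X}$ is
the maximum number of patterns its members have on $m$ points.

The only outside fact we use is Sauer's lemma \citep{Sauer72}, which the
original proof also uses: a class of sets or of binary functions with VC
dimension at most $d$ has at most $\binom{m}{\le d}$ patterns or labelings on
any $m$ points. As is customary for VC bounds, and implicit in \citet{ADHL26},
the sets and events that appear are taken to be measurable.

\section{Sample complexity}

We prove both parts of the main theorem of \citet{ADHL26}.

\begin{theorem}\label{thm:main}
Let $\bx_1,\dots,\bx_n$ be independent draws from a distribution $P$ on $\X$,
let $c^*\in\CGH$, and let $\delta\in(0,1)$. Call a concept $c$
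\emph{consistent} if $c(\bx_i)=c^*(\bx_i)$ for all $i\in[n]$.
\begin{enumerate}
\item Fix $g\in\G$. With probability at least $1-\delta$, all consistent
  $c\in\CGH$ satisfy
  \[
    P(\{x\in g: c(x)\ne c^*(x)\})
    \le \frac4n\left(\log\binom{2n}{\le d_{g,\Hyp}}+\log\frac4\delta\right).
  \]
\item With probability at least $1-\delta$, all consistent $c\in\CGH$ and all
  $g\in\G$ satisfy
  \[
    P(\{x\in g: c(x)\ne c^*(x)\})
    \le \frac4n\left(\log\binom{2n}{\le d_{\G}}
      +\log\binom{2n}{\le d_{\G,\Hyp}}+\log\frac4\delta\right).
  \]
\end{enumerate}
\end{theorem}

Dividing by $P(g)$, when it is positive, bounds the conditional error rate on
$g$. Our proof shows that each $4$ in the theorem can be replaced by $e$. Its
probabilistic content is the following lemma.

\begin{lemma}\label{lem:test}
Let $\A\subseteq 2^{\X}$ and $\epsilon>0$. Let $B$ be the event that some
$A\in\A$ with $P(A)>\epsilon$ contains none of $\bx_1,\dots,\bx_n$. For every
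integer $k\ge1$,
\[
  \Pr[B]\le \Sh(\A,n+k)\left(\frac{k}{\epsilon n}\right)^k .
\]
\end{lemma}

\begin{proof}
Draw $k$ further independent points $\bx_{n+1},\dots,\bx_{n+k}$ from $P$. For
each $k$-element set $T\subseteq[n+k]$, let $E_T$ be the event that some member
of $\A$ has pattern $T$ on $\bx_1,\dots,\bx_{n+k}$. The points are i.i.d., so
these events all have the same probability $p$. At most $\Sh(\A,n+k)$ of them
occur at once, so the expected number that occur satisfies
\begin{equation}\label{eq:upper}
  \binom{n+k}{k}\,p\le\Sh(\A,n+k).
\end{equation}
Now fix values of $\bx_1,\dots,\bx_n$ for which $B$ holds, and a set $A$
witnessing this. The $k$ new points all fall in $A$ with probability
$P(A)^k>\epsilon^k$, and in that case $A$ has pattern $\{n+1,\dots,n+k\}$.
Thus $E_{\{n+1,\dots,n+k\}}$ has conditional probability at least $\epsilon^k$
given any such values, and averaging over $\bx_1,\dots,\bx_n$ gives
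\begin{equation}\label{eq:lower}
  p\ge\epsilon^k\Pr[B].
\end{equation}
Combine \eqref{eq:upper} and \eqref{eq:lower} with
$\binom{n+k}{k}=\prod_{j=1}^k\frac{n+j}{j}\ge(n/k)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the second part. Put
\[
  M:=\binom{2n}{\le d_{\G}}\binom{2n}{\le d_{\G,\Hyp}},\qquad
  k:=\lceil\log(M/\delta)\rceil\ge1,\qquad
  \epsilon:=\frac{ek}{n}.
\]
Since $\epsilon\le\frac en\log(eM/\delta)\le\frac4n\log(4M/\delta)$, it suffices
to prove the claim with $\epsilon$ on the right-hand side. We may assume
$k\le n$, because otherwise $\epsilon>1$.

Let $\A$ consist of the sets $A_{g,h}:=\{x\in g:h(x)\ne c^*(x)\}$ for $g\in\G$
and $h\in\Hyp$. We count their patterns as \citet{ADHL26} do. On given points
$x_1,\dots,x_{n+k}$, the pattern of $A_{g,h}$ is determined by
$I=\{i:x_i\in g\}$ and the labels $(h(x_i))_{i\in I}$. By Sauer's lemma and
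$n+k\le2n$, there are at most $\binom{2n}{\le d_{\G}}$ choices of $I$. For each
of them, the points indexed by $I$ lie in a single group, so $\Hyp$ labels them
in at most $\binom{2n}{\le d_{\G,\Hyp}}$ ways. Hence $\Sh(\A,n+k)\le M$, and
Lemma~\ref{lem:test} gives
\[
  \Pr[B]\le Me^{-k}\le\delta .
\]
For $c\in\CGH$ and $g\in\G$, the set $\{x\in g:c(x)\ne c^*(x)\}$ belongs to
$\A$, because $c$ coincides on $g$ with some $h\in\Hyp$. If $c$ is consistent,
this set contains no training point. Unless $B$ occurs, its mass is therefore
at most $\epsilon$.

For the first part, apply the second part to the family $\{g\}$. This family
has VC dimension $0$, and $\CGH\subseteq\mathcal{C}_{\{g\},\Hyp}$.
\end{proof}

\section{Discussion and future directions}

Double sampling asks the ghost points to behave typically, and it needs a tail
estimate to show that they do. Lemma~\ref{lem:test} asks for a rare event
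instead. This is affordable because each test point costs a factor of
$1/\epsilon$ in \eqref{eq:lower} and gains a factor of at least $n/k$ in
\eqref{eq:upper}. When $\epsilon=ek/n$, the net gain is a factor of $e$ per
point, so $\lceil\log(M/\delta)\rceil$ points pay for both the number of
patterns and the confidence level.

Like the original theorem, our bound has a logarithmic factor on both $d_{\G}$
and $d_{\G,\Hyp}$. \citet{BDH26} show that a logarithmic factor is unavoidable
in general for guarantees that hold for all groups simultaneously, while their
algorithm removes the one on $d_{\G,\Hyp}$. We leave open whether counting
patterns on test points also yields a short proof of that sharper rate for a
suitable learner.

\end{document}
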